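# A Square-Root Law for Partitioned Sampling of Public Opinions under the Voter Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned sampling divides a population into like-minded groups and interviews one random member of each. Huang, Li and Chen computed its expected sample variance under their voter model with innate opinions (VIO), and thereby characterized the best such partition. We compare that partition with adaptive and nonlinear polls.

We consider binary opinions in the VIO steady state on any directed network, with positive inward probabilities and independent innate opinions. Suppose that some poll interviews at most $r\le\varepsilon^{-2}$ people, has bias at most $\varepsilon$ on every opinion vector, and has expected sample variance at most $\varepsilon^2$. It saves a factor $s=1/(r\varepsilon^2)$ over the benchmark sample size $\varepsilon^{-2}$. We prove that a partition into $O(\varepsilon^{-2}\log(2s)/\sqrt s)$ groups also has expected sample variance at most $\varepsilon^2$. A polynomial-time randomized algorithm attains this in expectation, using only pairwise disagreement probabilities.

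The square root is optimal. For $2\log_2(1/\varepsilon)+10\le r\le\varepsilon^{-2}$, there are VIO networks on which an unbiased poll saves the factor $s$, while every partition needs $\Omega(\varepsilon^{-2}/\sqrt s)$ interviews.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms, Theory

**Keywords:** stratified sampling, adaptive sampling, voter model, coalescing random walks

## 1. INTRODUCTION

Interviews are the main expense of an opinion poll, and knowing who tends to agree with whom can reduce their number. Huang, Li and Chen [8] proposed to use this knowledge by partitioning the population. Their main theorem (Theorem 3 of [8]) expresses the expected sample variance of a complete partition, which has one interview per group, as a sum of pairwise costs. The partition of least cost is therefore best among complete partitions.

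A pollster has many other options. She can choose each respondent in the light of earlier answers, search for the boundary between two camps, or combine the answers nonlinearly. The theorem of [8] does not say how much these options could gain. For a general opinion distribution, they can remove all variance in a population where partitioning barely helps (Section 6).

In this paper, we show that the VIO dynamics limits the gain. In the steady state, partitioned sampling secures the square root of the saving of any poll with uniformly small bias, up to a constant and a logarithm. This extends the optimality conclusion of [8] from complete partitions to all such polls.

More specifically, we define the class of competing polls (Section 2). We then analyze the ancestral lines along which opinions are copied (Section 3). The lines of an accurate poll's respondents must nearly determine the opinion of a typical person. Random lines overlap too little to do this unless the population has a good clustering. That clustering gives our partition (Section 4). Finally, we construct networks on which the square root is attained (Section 5).

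In summary, we contribute (a) a bound on the optimal partition in terms of any adaptive, nonlinear poll with uniformly small bias in the VIO steady state; (b) an algorithm that meets the bound in expectation; and (c) instances showing that the leading term of the bound is optimal up to a constant.

**Related work.** The closest work is [8] and its later version [9], which extends the variance formula to arbitrary binary opinions. Both compare partitions with other partitions and with naive sampling. Minimizing their cost is min-sum clustering. It has an $O(\log n)$-approximation [3], and constant-factor approximations with extra clusters [2] or outliers [1]. The benchmark in those results is again a partition.

Godambe and Joshi [6] bound the variance of all unbiased estimators under a fixed design when the units are independent. Mukerjee and Sengupta [13] allow general correlations but restrict the estimator to be linear. The benefit of adaptivity is classical in two-phase sampling [14] and in integrating monotone functions [15]. Our tight example combines these two ideas.

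Several of our tools are borrowed. Lemma 5 applies the Chapman–Robbins argument [5] to a Doob transform, and resembles the decision-tree inequality of O'Donnell and Servedio [16] for product measures. Lemma 6 is a leave-one-out argument of the kind used in sample compression [12]. Lemma 4 uses the van den Berg–Kesten–Reimer inequality [17]; negative dependence of coalescing walks goes back at least to [4]. Lemma 2 is the usual innovation expansion of a voter model (compare [18]), and bounding pairwise costs through centers is standard [7].

## 2. OPINION MODEL AND POLLING PROBLEM

The network has nodes $V=\{v_1,\dots,v_n\}$ and weights $A_{ij}\ge0$. Innate opinions are independent bits with means $\mu_i\in(0,1)$; in [8] all means equal $\mu$. Node $v_i$ has a Poisson clock of rate $\lambda_i>0$. At each ring, it returns to its innate opinion with probability $p_i>0$. Otherwise it copies the current opinion of a node $v_j$ chosen with probability proportional to $A_{ij}$. A node without out-neighbors has $p_i=1$. We write $f\in\{0,1\}^V$ for the steady-state opinions and $\bar f$ for their average.

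We use the following description from [8, Section 3.1], an instance of voter duality [11]. Start a walker at every node. When the clock of $v_i$ rings, all walkers on $v_i$ move together. They go to an absorbing copy $v_i'$ with probability $p_i$, and otherwise to a random out-neighbor chosen as above. Then $f$ has the law of the innate opinions at the copies where the walkers stop. In particular, every opinion vector has positive probability.

Subscripts $M$ and $S$ denote randomness of the model and of the sampling.

**Definition 1.** A *poll* with budget $r\ge1$ is a randomized procedure that interviews at most $r$ people and outputs a real number $\hat f$. It may use all model parameters, and each choice may depend on all earlier answers. Its bias and expected sample variance are
$$b=\max_{f\in\{0,1\}^V}\big|\mathbb E_S\hat f-\bar f\big|,\qquad v=\mathbb E_M\operatorname{Var}_S(\hat f).$$
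It is an *$(r,\varepsilon)$-poll* if $b\le\varepsilon$ and $v\le\varepsilon^2$.

A complete partition $\mathcal P=\{V_1,\dots,V_R\}$ defines an unbiased poll. It interviews one uniform member of each $V_k$, independently, and gives the answer weight $|V_k|/n$. Let
$$d(u,w)=\mathbb P_M[f_u\ne f_w],$$
which is a pseudometric. A group with $a$ ones contributes variance $a(|V_k|-a)/n^2$, and $a(|V_k|-a)$ counts its disagreeing pairs. So the expected sample variance is
$$\mathcal V(\mathcal P)=\frac1{n^2}\sum_k\sum_{\{u,w\}\subseteq V_k}d(u,w).\tag{1}$$
For equal means, $d(u,w)=2\mu(1-\mu)(1-\operatorname{Cor}(f_u,f_w))$, and (1) is Theorem 3 of [8]. The general form is in [9].

Our problem is to bound (1), knowing only that some $(r,\varepsilon)$-poll exists.

## 3. VIO MODEL ANALYSIS

All proofs are in Appendix A.

### 3.1 Ancestral-Line Analysis

It is convenient to unfold time into a finite acyclic model.

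**Definition 2.** A *copying model* is a finite ordered set of nodes, containing the population $V$, whose last two elements are *terminals* with opinions 0 and 1. Every nonterminal $z$ independently chooses a parent $\pi(z)>z$ with law $P(z,\cdot)$. The *line* of $z$ is the path $z,\pi(z),\pi(\pi(z)),\dots$, and $f_z$ is the opinion of the terminal where it ends.

**Lemma 1.** *The VIO steady-state law of $f$ is a limit of population laws of copying models.*

For the rest of this section, fix a copying model, and extend $d$ to all its nodes. Let $\theta_u(z)$ be the probability that $z$ lies on the line of $u$. For nonterminal $z$, put
$$\xi_z=f_z-\sum_yP(z,y)f_y,\qquad D_z=\mathbb E\xi_z^2.$$
Sums involving $\xi_z$ or $D_z$ range over nonterminals.

**Lemma 2.** *The variables $\xi_z$ are centered and orthogonal, and $f_u=\mathbb Ef_u+\sum_z\theta_u(z)\xi_z$. In particular, $\operatorname{Cov}(f_u,f_w)\ge0$ for all $u,w$.*

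For a list $T$ of nodes, let $\Pi(T)$ be the set of nonterminals on their lines. Define
$$c_T(z)=\mathbb P[z\in\Pi(T)],\qquad \Lambda(T)=\sum_zc_T(z)^2D_z.$$
Thus $\Lambda(T)$ is the expected weighted overlap of two independent copies of $\Pi(T)$. We bound it from both sides.

**Lemma 3.** *For a list $T=(a_0,\dots,a_N)$ with $N\ge1$,*
$$\sum_{i}\min_{j\ne i}d(a_i,a_j)\le2+4\Lambda(T).$$

**Lemma 4.** *For every list $T$, we have $\Lambda(T)\le3\sum_{t\in T}\operatorname{Var}(f_t)$.*

Lemma 4 relies on coalescence. If the lines moved independently, the analogous sum could grow quadratically in $|T|$.

### 3.2 What a Poll Must Learn

To *trace* a line is to reveal the parent choices along it. Suppose lines are traced by a rule that uses only earlier revelations and independent random bits. Then the unrevealed choices remain independent, with their original laws. Hence the conditional model is again a copying model, in which traced nodes have deterministic parents.

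Run a poll with budget $r$, and trace the line of every respondent. Let $\mathcal F$ consist of these lines and the poll's random bits. Let $\mathcal F_j$ consist instead of $j$ independent uniform members of $V$ and their lines. Define
$$\beta=\frac1n\sum_{u\in V}\mathbb E\operatorname{Var}(f_u\mid\mathcal F),\qquad 
\beta_j=\frac1n\sum_{u\in V}\mathbb E\operatorname{Var}(f_u\mid\mathcal F_j).$$
Tracing is only a device of the analysis. The poll itself sees opinions alone.

**Lemma 5.** *For a poll with budget $r$, bias $b$ and expected sample variance $v$,*
$$\beta\le2\sqrt r\,(2b+\sqrt v).$$

So an accurate poll leaves little uncertainty about a typical individual, although it was asked only for an average. The next lemma replaces its respondents by random people.

**Lemma 6.** *For every $j\ge0$, we have $\beta_j\le\beta+r/(j+1)$.*

## 4. PARTITIONS AGAINST ALL POLLS

Our algorithm groups people around random anchors. It uses at most $nN$ values of $d$ and knows nothing about the competing poll.

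> **Algorithm 4.1 Random-Anchor Partitioning**
>
> **Require:** disagreement probabilities $d$, integer $N\ge1$.
> 1. Draw anchors $a_1,\dots,a_N$ independently and uniformly from $V$.
> 2. Assign each person to a nearest anchor under $d$.
> 3. Cut each anchor's cell into groups of size $\lceil n/N\rceil$ and at most one smaller group.
> 4. **Output:** the resulting complete partition $\mathcal P_N$.

Its quality is governed by
$$\delta_N=\mathbb E\min_{1\le i\le N}d(a_0,a_i),$$
where $a_0$ is one more independent uniform person. We bound $\delta_N$ by tracing the anchors in batches of doubling size.

**Lemma 7.** *In a copying model, for a poll with budget $r$ and every integer $N\ge r$,*
$$\delta_N\le280\,\beta+\frac{24r}{N}\log_2^2\frac{4N}r.$$

This leads to the main result.

**Theorem 1.** *Consider the steady state of any VIO model as in Section 2, and suppose that an $(r,\varepsilon)$-poll exists. For every integer $N\ge r$, the partition $\mathcal P_N$ has at most $2N$ groups, and its expected sample variance, averaged over the anchors, satisfies*
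$$\mathbb E\,\mathcal V(\mathcal P_N)\le\frac{1680\,\varepsilon\sqrt r}{N}+\frac{24r}{N^2}\log_2^2\frac{4N}r.\tag{2}$$
*In particular, the optimal complete partition with at most $2N$ groups satisfies the same bound.*

Read in the other direction, (2) turns the optimal cost in the theorem of [8] into a lower bound on the error of every poll.

Naive sampling reaches variance $\varepsilon^2$ with $O(\varepsilon^{-2})$ interviews on any population. Measuring savings against $\varepsilon^{-2}$ gives the square-root law.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\varepsilon>0$ and $s=1/(r\varepsilon^2)\ge1$. Then $\mathbb E\,\mathcal V(\mathcal P_N)\le\varepsilon^2$ for*
$$N=\left\lceil 2000\,\varepsilon^{-2}\,\frac{\log_2(2s)}{\sqrt s}\right\rceil.$$

## 5. ANALYTICAL EVALUATION

To see why a square root appears, take $m$ communities of which at most one, chosen at random, is divided. A partition must spread its interviews over all of them, and it gains a factor of order $m$. An adaptive poll can first find the divided community and then concentrate on it, gaining a factor of order $m^2$.

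**Theorem 2.** *Let $0<\varepsilon<1$, and let $r$ be an integer with $2\log_2(1/\varepsilon)+10\le r\le\varepsilon^{-2}$. There are arbitrarily large VIO networks, with all $\mu_i=1/2$, such that:*

*(a) an exactly unbiased $(r,\varepsilon)$-poll exists;*

*(b) every partitioned sampling scheme with $R\le n/2$ interviews has expected sample variance at least $\varepsilon\sqrt r/(40R)$. This includes schemes that take several uniform samples per group without replacement.*

Thus the first term of (2) is optimal up to a constant. Once $n\ge2\varepsilon^{-2}$, a partition needs at least $\varepsilon^{-2}/(40\sqrt s)$ interviews to reach variance $\varepsilon^2$ on these networks. Corollary 1 is therefore optimal up to a factor $O(\log(2s))$.

## 6. DISCUSSION

**The dynamics is needed.** Formula (1) holds for all binary opinions, but Theorem 1 does not. Take $n/2$ independent couples, each holding the opinions $(0,1)$ or $(1,0)$ with equal probability. Interviewing one uniform couple is unbiased and has zero variance. Yet all distances are at least $1/2$, so every complete partition with $R$ groups has variance at least $(1/R-1/n)/4$.

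**Some restriction on bias is needed.** If all $p_i=1$ and all $\mu_i=\mu$, announcing $\mu$ without any interview has mean squared error $\mu(1-\mu)/n$ under the model. Such an announcement can be far off when the model is wrong. Definition 1 requires the poll to remain nearly unbiased in that case too.

**Budgets of the same order.** With $N=Kr$ for an integer $K\ge1$, inequality (2) reads
$$N\,\mathbb E\,\mathcal V(\mathcal P_N)\le\frac{1680}{\sqrt s}+\frac{24\log_2^2(4K)}K.$$
Suppose that along a sequence of VIO instances some polls have $s\to\infty$. Then partitions have variance $o(1/N)$, however slowly $K$ tends to infinity.

## 7. CONCLUSION AND FUTURE WORK

In the VIO steady state, partitioned sampling obtains the square root of the saving of every poll with uniformly small bias, up to a constant and a logarithm. The exponent $1/2$ cannot be improved.

We do not know whether the logarithm in Corollary 1 is necessary. Our constants are also far too large to guide the design of an actual survey. Finally, the theorem bounds the advantage of adaptivity without constructing the best adaptive poll. Whether that poll can be approximated efficiently remains open.

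## APPENDIX

## A. MATHEMATICAL PROOFS

**Proof of Lemma 1.** Fix $\tau>0$ and a small step $\gamma>0$. Take layers $0,\dots,H=\lfloor\tau/\gamma\rfloor$, each a copy of $V\cup\{v_1',\dots,v_n'\}$. The population is the copy of $V$ in layer 0.

In a layer $t<H$, each node chooses a parent in layer $t+1$. Node $v_i'$ chooses its own copy. Node $v_i$ chooses its own copy with probability $1-\gamma\lambda_i$, and otherwise takes one step of the walk from Section 2. In layer $H$, each of $v_i$ and $v_i'$ chooses terminal 1 with probability $\mu_i$, and terminal 0 otherwise.

Across the layers, the $n$ population lines form a finite Markov chain with transition matrix $I+\gamma L+O(\gamma^2)$. Here $L$ is the generator of the coalescing walkers. As $\gamma\to0$, the $H$-th power of this matrix tends to $e^{\tau L}$. As $\tau\to\infty$, all walkers are absorbed with probability tending to one, because every $p_i$ and $\lambda_i$ is positive. A diagonal sequence proves the claim. □

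**Proof of Lemma 2.** Given the choices of all nodes after $z$, the variable $\xi_z$ has mean zero. Those choices determine $\xi_y$ for every $y>z$, which gives orthogonality. The expansion follows by repeatedly substituting $f_z=\xi_z+\sum_yP(z,y)f_y$. Hence
$$\operatorname{Cov}(f_u,f_w)=\sum_z\theta_u(z)\theta_w(z)D_z\ge0.\qquad\square$$

**Proof of Lemma 3.** Put $\rho_i=\min_{j\ne i}d(a_i,a_j)$ and $B_i=\{z:d(a_i,z)<\rho_i/2\}$. These balls are disjoint by the triangle inequality. At most two contain a terminal, and those indices contribute at most 2 to $\sum_i\rho_i$.

Take any other index with $\rho_i>0$, and write $u=a_i$. Since $d(u,z)=\mathbb E[f_u+f_z-2f_uf_z]$, Lemma 2 gives
$$\sum_yP(z,y)d(u,y)-d(u,z)=2\,\mathbb E[f_u\xi_z]=2\theta_u(z)D_z.$$
Run a Markov chain with kernel $P$ from $u$ until it leaves $B_i$. It must leave, since $B_i$ contains no terminal. It visits $z$ before leaving with probability at most $\theta_u(z)$. Summing the expected increments of $d(u,\cdot)$ yields
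$$\frac{\rho_i}2\le2\sum_{z\in B_i}\theta_u(z)^2D_z\le2\sum_{z\in B_i}c_T(z)^2D_z.$$
Now sum over the disjoint balls. □

**Proof of Lemma 4.** We use the van den Berg–Kesten–Reimer inequality [17], in its form for finite alphabets [10]. On a finite product probability space, the probability that events $E$ and $E'$ are guaranteed by disjoint sets of coordinates is at most $\mathbb P[E]\,\mathbb P[E']$.

We may assume that $T$ has no repetitions. Let $C(x,y)=\operatorname{Cov}(f_x,f_y)$. This matrix is positive semidefinite, has nonnegative entries, and vanishes at the terminals.

Place a particle on each node of $T$, and process the nonterminals in increasing order. At step $z$, move the particle on $z$, if there is one, to $\pi(z)$. If that node is already occupied, merge the two particles. Let $\eta$ be the occupation vector and $c=\mathbb E\eta$. Define
$$J(\eta)=\eta^{\mathsf T}C\eta-\sum_y\eta_yC(y,y),\qquad W=c^{\mathsf T}Cc-\mathbb EJ(\eta).$$
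Thus $J$ sums $C$ over ordered pairs of distinct particles. Initially $W=\sum_{t\in T}C(t,t)$. At the end $W=0$.

*The move.* Let $\eta^+$ be the vector after the move at $z$ and before any merger, and let $c^+=\mathbb E\eta^+$. The choice $\pi(z)$ is independent of $\eta$. Moreover, $C(z,y)=\sum_xP(z,x)C(x,y)$ for $y>z$. Therefore $\mathbb EJ(\eta^+)=\mathbb EJ(\eta)$.

Also,
$$\sum_yc_yf_y=\sum_yc_y^+f_y+c_z\xi_z.$$
The two terms on the right are uncorrelated, and $c_z=c_T(z)$. So the move lowers $W$ by exactly $c_T(z)^2D_z$.

*The merger.* Let $M_y$ indicate a merger on $y$ at this step. Put $\eta'=\eta^+-M$ and $c'=\mathbb E\eta'$. Then
$$J(\eta^+)-J(\eta')=2M^{\mathsf T}C\eta',\qquad 
(c^+)^{\mathsf T}Cc^+-(c')^{\mathsf T}Cc'\ge2(\mathbb EM)^{\mathsf T}Cc'.$$
Hence the merger raises $W$ by at most
$$2\sum_{x,y}\operatorname{Cov}(M_y,\eta'_x)\,C(x,y).$$

The event $M_y=1$ is guaranteed by the choices along two initial line segments whose first node after $z$ is $y$. The event $\eta'_x=1$ is guaranteed by one initial segment whose first node after $z$ is $x$. If both events hold and $x\ne y$, these sets of choices are disjoint. The cited inequality then gives $\operatorname{Cov}(M_y,\eta'_x)\le0$. For $x=y$, the covariance is at most $\mathbb EM_y$.

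Summing over all steps,
$$\Lambda(T)\le\sum_{t\in T}C(t,t)+2\,\mathbb E\sum_{\text{mergers}}C(y,y),$$
where $y$ denotes the site of the merger.

Finally, consider $\sum_y\eta_yC(y,y)$. A move does not increase its expectation, because $\operatorname{Var}f_z\ge\sum_yP(z,y)\operatorname{Var}f_y$ by the law of total variance. A merger on $y$ lowers it by $C(y,y)$. So the expected sum over mergers is at most $\sum_{t\in T}C(t,t)$. □

**Proof of Lemma 5.** Let $\hat f$ be the output of the run that defines $\mathcal F$. Let $\hat f'$ be the output of a second run on the same opinions, with independent random bits. Since $\hat f$ is $\mathcal F$-measurable,
$$\mathbb E\operatorname{Var}(\hat f'\mid\mathcal F)\le\mathbb E(\hat f'-\hat f)^2=2v.\tag{3}$$

Condition on $\mathcal F$. Let $P_{\mathcal F}$ be the conditional kernel, and put $h(z)=\mathbb E[f_z\mid\mathcal F]$. Then $h(z)=\sum_yP_{\mathcal F}(z,y)h(y)$. With $\alpha=r^{-1/2}$, define another copying model by
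$$Q(z,y)=P_{\mathcal F}(z,y)\,\frac{1+\alpha h(y)}{1+\alpha h(z)}.$$
The ratios telescope along a line, so
$$\mathbb E_Qf_u=\frac{(1+\alpha)h(u)}{1+\alpha h(u)}
\ge h(u)+\frac\alpha2\,h(u)(1-h(u)).\tag{4}$$

Trace the respondents of the second run in order. Stop each line at a terminal or at a node already traced in this run. These segments and the run's random bits determine $\hat f'$.

A segment from $t$ to $e$ contributes the factor $(1+\alpha h(e))/(1+\alpha h(t))$ to the likelihood ratio $Z$ of $Q$ against $P_{\mathcal F}$. Under $P_{\mathcal F}$, given the past, $h(e)$ has mean $h(t)$ by optional stopping. Its variance is at most $1/4$. Thus each factor has conditional mean 1 and second moment at most $1+\alpha^2/4$. There are at most $r$ factors, so
$$\operatorname{Var}(Z\mid\mathcal F)\le e^{1/4}-1<\tfrac12.$$
By Cauchy–Schwarz,
$$\mathbb E_Q\hat f'-\mathbb E[\hat f'\mid\mathcal F]
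=\operatorname{Cov}(\hat f',Z\mid\mathcal F)
\le\sqrt{\tfrac12\operatorname{Var}(\hat f'\mid\mathcal F)}.$$

The bias bound holds for every opinion vector, so it applies under both laws. Replacing $\hat f'$ by $\bar f$ on the left therefore costs at most $2b$. Now apply (4), average over $\mathcal F$, and use (3) with Jensen's inequality. This gives $\alpha\beta/2\le2b+\sqrt v$. □

**Proof of Lemma 6.** Let $\Pi$ be the set of nonterminals on the respondents' lines. Draw $a_0,\dots,a_j$ independently and uniformly from $V$, independently of the model and the poll. Let $a_1,\dots,a_j$ define $\mathcal F_j$, and put $\Pi_j=\Pi(a_1,\dots,a_j)$.

For $u\in V$, define
$$h_0(u)=\mathbb E[f_u\mid\mathcal F_j],\qquad h_1(u)=\mathbb E[f_u\mid\mathcal F_j,\mathcal F].$$
Each is computed by running a $P$-chain from $u$ until it reaches a node whose line is known, and taking the expected opinion there. Use the same chain for both. The stopping nodes agree unless the chain enters $\Pi\setminus\Pi_j$ first. If $q(u)$ is the probability of that event, then $|h_1(u)-h_0(u)|\le q(u)\le1$. The law of total variance gives
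$$\beta_j\le\beta+\mathbb E\big(h_1(a_0)-h_0(a_0)\big)^2\le\beta+\mathbb Eq(a_0).$$

Call $i\in\{0,\dots,j\}$ *exposed* if the line of $a_i$ meets $\Pi$ and its first node $e_i$ in $\Pi$ lies on the line of no $a_k$ with $k\ne i$. Then $\mathbb Eq(a_0)$ is the probability that 0 is exposed.

Suppose two exposed nodes $e_i,e_k$ were on one respondent's line, with $e_i\le e_k$. Then $e_k$ would lie on the line of $a_i$, a contradiction. So at most $r$ indices are exposed. By exchangeability, $\mathbb Eq(a_0)\le r/(j+1)$. □

**Proof of Lemma 7.** Split the random list $T=(a_0,\dots,a_N)$ into consecutive batches $T_0,\dots,T_L$. Their sizes are $r,r,2r,4r,\dots$, with the last batch possibly shorter. For $k\ge1$, batch $T_k$ is preceded by $j_k=2^{k-1}r\le N$ entries and has at most $j_k$ members. With $\ell=\log_2(4N/r)$, we have $L\le\ell-1$.

First fix $T$. Let $\mathcal G_k$ consist of the lines of the batches before $T_k$, and let $\Pi_k$ be their set of nonterminals. Define
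$$\varphi_k(z)=\mathbb P[z\in\Pi(T_k)\setminus\Pi_k\mid\mathcal G_k],\qquad g_k(z)=\mathbb E\varphi_k(z).$$
Then $c_T=\sum_kg_k$.

A line that reaches $z\notin\Pi_k$ has avoided $\Pi_k$ until then. So $\varphi_k(z)$ depends only on the part of $\Pi_k$ at or before $z$. That part is determined by choices of nodes strictly before $z$. In particular, $\varphi_k(z)$ is independent of $\xi_z$. Therefore
$$\sum_zg_k(z)^2D_z
\le\mathbb E\sum_z\varphi_k(z)^2\,\mathbb E[\xi_z^2\mid\mathcal G_k]
\le3\sum_{t\in T_k}\mathbb E\operatorname{Var}(f_t\mid\mathcal G_k).$$
The last step is Lemma 4 in the conditional model. In that model, nodes outside $\Pi_k$ keep their original kernels, and hence their variables $\xi_z$.

Now average over $T$. The right side is at most $3r/4$ for $k=0$. For $k\ge1$, Lemma 6 bounds it by
$$3j_k\beta_{j_k}\le3(j_k\beta+r).$$
Apply the triangle inequality for the seminorm $(\mathbb E_T\sum_zD_zg(z)^2)^{1/2}$. Since $\sum_k\sqrt{j_k}\le(2+\sqrt2)\sqrt N$, we obtain
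$$\sqrt{\mathbb E_T\Lambda(T)}\le\sqrt3\left((2+\sqrt2)\sqrt{N\beta}+(\ell-\tfrac12)\sqrt r\right).$$
Hence $\mathbb E_T\Lambda(T)\le70N\beta+6r(\ell-\tfrac12)^2$. Lemma 3 and symmetry give
$$(N+1)\delta_N\le2+280N\beta+24r(\ell-\tfrac12)^2\le280N\beta+24r\ell^2,$$
where we used $\ell\ge2$. □

**Proof of Theorem 1.** Algorithm 4.1 creates at most $N$ full groups and at most $N$ smaller ones. For a group $G$ with anchor $a$, the triangle inequality gives
$$\sum_{\{u,w\}\subseteq G}d(u,w)\le(|G|-1)\sum_{u\in G}d(u,a)\le\frac nN\sum_{u\in G}d(u,a).$$
By (1), it follows that $\mathbb E\,\mathcal V(\mathcal P_N)\le\delta_N/N$.

In every copying model, Lemmas 5 and 7 give
$$\delta_N\le560\sqrt r\,(2b+\sqrt v)+\frac{24r}N\log_2^2\frac{4N}r.\tag{5}$$

Fix the given poll. Its bias does not depend on the model. Its sample variance is finite on every opinion vector, since each has positive VIO probability. Thus $v$ and $\delta_N$ are continuous functions of the law of $f$ on the finite set $\{0,1\}^V$.

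By Lemma 1, inequality (5) therefore holds in the VIO steady state. Substituting $b\le\varepsilon$ and $\sqrt v\le\varepsilon$ proves (2). □

**Proof of Corollary 1.** Put $q=\log_2(2s)\ge1$. Since $\varepsilon^{-2}/\sqrt s=\sqrt r/\varepsilon=r\sqrt s$, we have $N\ge r$. The first term of (2) is at most $0.84\varepsilon^2$. Also,
$$\log_2(4N/r)\le\log_2(16000\,q\sqrt s)\le16q.$$
So the second term is at most $24\cdot16^2\varepsilon^2/2000^2<0.01\varepsilon^2$. □

**Proof of Theorem 2.** Put $m=\lceil1/(\varepsilon\sqrt r)\rceil$, so that $m\le2/(\varepsilon\sqrt r)$. We first describe a static population.

Leaders $u_0$ and $u_m$ hold independent fair bits. For $1\le k<m$, leader $u_k$ copies $u_m$ with probability $1/(m-k+1)$, and otherwise copies $u_{k-1}$. Let $\kappa$ be the first index that copies $u_m$ directly, with $\kappa=m$ if there is none. Then $\kappa$ is uniform on $\{1,\dots,m\}$. Leaders before $\kappa$ inherit the bit of $u_0$, and the others inherit that of $u_m$.

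Add communities $G_1,\dots,G_m$ of equal, arbitrarily large size. Each member of $G_k$ independently copies $u_{k-1}$ or $u_k$ with equal probability.

*The poll.* Interview $u_0$ and $u_m$. If they agree, set $k=1$. Otherwise, use binary search to find an index $k$ with $f_{u_{k-1}}=f_{u_0}$ and $f_{u_k}=f_{u_m}$. Predict $f_{u_0}$ for leaders and communities of index below $k$. Predict $f_{u_m}$ for everyone else outside $G_k$.

Estimate the total in $G_k$ from $\lceil r/2\rceil$ independent uniform interviews. To estimate the total outside $G_k$, interview one uniform person there. Multiply that person's prediction error by $n-|G_k|$, and add the sum of the predictions. Divide the two estimated totals by $n$ and add them.

For every opinion vector, both totals are unbiased given the first phase. The number of interviews is at most
$$3+\lceil\log_2m\rceil+\lceil r/2\rceil\le r,$$
because $m\le1/\varepsilon$. In the static population every prediction outside $G_k$ is correct. So the sample variance is at most $1/(2m^2r)\le\varepsilon^2/2$.

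*The distances.* Two distinct leaders inherit different initial bits with probability at least $1/m$. A member of $G_k$ and any other person do so with probability at least $1/(2m)$, as one sees by conditioning on $\kappa=k$. The two initial bits differ with probability $1/2$. Hence all distances between distinct people are at least $1/(4m)$.

*Realization by VIO.* Use the copying probabilities as edge weights, and take all innate means to be $1/2$. Give $u_0$ and $u_m$ inward probability 1 and rate 1. Give everyone else inward probability $1/B$. Let $u_k$ have rate $B^k$ for $1\le k<m$, and let community members have rate $B^m$.

Keep the population fixed and let $B\to\infty$. With probability tending to one, all community clocks ring first, followed in order by the first rings of $u_{m-1},\dots,u_1$. Also with probability tending to one, none of these first rings causes absorption. On these events, all walkers using a node leave it together. So the steady-state law converges to the static law.

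For large $B$, the poll therefore has expected sample variance at most $\varepsilon^2$, proving (a). In addition, all distances between distinct people are at least $1/(5m)$.

*The partitions.* Sampling $r_j$ people without replacement from a group of size $n_j>1$ multiplies its term in (1) by $(n_j-r_j)/(r_j(n_j-1))$. If $\sum_jr_j=R\le n/2$, the expected sample variance is thus at least
$$\frac1{10mn^2}\sum_j\frac{n_j(n_j-r_j)}{r_j}
\ge\frac1{10m}\left(\frac1R-\frac1n\right)
\ge\frac{\varepsilon\sqrt r}{40R}.$$
The first inequality is Cauchy–Schwarz. This proves (b). □
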